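\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Bounded variation of calm optimal controls under nonsmooth subanalytic mixed constraints and strong convexity in the control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We study the regularity in time of optimal controls subject to a mixed constraint $\Phi(x,u)\in\Omega$ on which no pointwise constraint qualification is imposed. Suppose that the data are locally Lipschitz and subanalytic and that, as functions of the control, the dynamics is affine, the running cost is strongly convex and the constraint violation is convex. We prove that every bounded locally optimal control at which the problem is calm has bounded variation. This covers nonlinear inequality, second-order cone and matrix inequality constraints, together with state constraints of any order. The result follows from a theorem that needs no convexity. For Lipschitz subanalytic data, a bounded control has bounded variation if it satisfies a strong Weierstrass condition with a costate of bounded variation and an integrable multiplier. Moreover, the singular part of its derivative is dominated by that of the costate, so the control is absolutely continuous whenever the costate is. Without subanalyticity the control has finite $2$-variation, and the exponent $2$ cannot be lowered.

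\medskip
\noindent{\bf Key Words.} optimal control, mixed state and control constraint, regularity of optimal controls, bounded variation, calmness, subanalytic set.

\medskip
\noindent{\bf AMS subject classification:} 49N60, 49K21, 49J53, 32B20.

\section{Introduction.}

Mixed constraints, which restrict the state $x$ and the control $u$ jointly, have been studied for more than half a century, mostly with a view to necessary optimality conditions. For nonsmooth data, Clarke and de Pinho \cite{cp} obtained such conditions under a bounded slope hypothesis. Li and Ye \cite{ly} considered the geometric constraint $\Phi(x(t),u(t))\in\Omega$, which includes cone and matrix inequality constraints. They replaced the Mangasarian--Fromovitz condition (MFC) by a weak basic constraint qualification (WBCQ) combined with calmness of the constraint mapping. For smooth data, the theory of Dubovitskii and Milyutin dispenses with pointwise qualifications, at the price of discontinuous costates and singular multipliers; see \cite{bc,bp,do} for recent work.

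These results concern a control that is merely measurable, and much of their complexity comes from this. Li and Ye impose their qualification at all admissible cluster points of the optimal velocity, unless that velocity is known to be continuous. The nonregular theory works with the closure in measure of the control, or with finitely additive multipliers. Error estimates for discretizations, such as those of \cite{gk}, assume from the outset that the optimal control has bounded variation. One would therefore like to know how irregular an optimal control can be.

The classical answer requires smooth data and a strong qualification. Hager \cite{hager} and Malanowski \cite{mal} proved Lipschitz continuity under strong convexity in the control and a linear independence condition; see \cite{bf,gv,sv} for Lipschitz and H\"older estimates under other qualifications. Once independence is lost, the maximizer of the Hamiltonian need not be a Lipschitz function of the state \cite{rob82}, and without a Slater point it may be discontinuous \cite{mac}. For analytic systems with a fixed control set, Sussmann \cite{sus} obtained optimal controls that are analytic on an open dense set, but this gives no bound on the variation. We know of no earlier bound on the variation for general curved or nonsmooth mixed constraints in the absence of a pointwise qualification.

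The main purpose of this paper is to prove such a bound for locally Lipschitz subanalytic data, a class that contains all real analytic and all locally Lipschitz semialgebraic data. We assume that the dynamics is affine in $u$, that the running cost is strongly convex in $u$, and that $\dist(\Phi(x,u),\Omega)$ is convex in $u$. Theorem \ref{thm:main} states that a bounded locally optimal control then has bounded variation, provided that the problem is calm at it. Calmness of the problem is a normality condition on the process as a whole. It allows the derivative of $\Phi$ in $u$ to degenerate in any way, and the set of feasible controls to depend discontinuously on the state. Under the same assumptions on the data and the qualification of Li and Ye, we show that bounded normal extremal controls with an absolutely continuous costate are absolutely continuous (Theorem \ref{thm:wbcq}). Both results follow from Theorem \ref{thm:bv}, which applies to nonconvex subanalytic constraints as well and assumes a strong Weierstrass condition in place of convexity and calmness. Examples show that jumps do occur, and that none of subanalyticity, calmness and strong convexity can be dropped from Theorem \ref{thm:main}.

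The difficulty is that an optimal trajectory of a subanalytic problem need not be subanalytic, so finiteness theorems do not apply to it. We freeze the velocity and the costate at a time $t$ and obtain a subanalytic model of the control. We show that this model approximates the true control at all distances from $t$, except for a bounded number of dyadic scales. A combinatorial lemma turns these approximations, one for each $t$, into a bound on the variation. The selection argument used to compare the control with its model goes back to Kurdyka \cite{kur}; see also Daniilidis and Drusvyatskiy \cite{dd}. The idea of studying a function through approximations of bounded complexity is due to Yomdin \cite{yc}. A related phenomenon, the absolute continuity of a merely H\"older algebraic function along smooth curves, is known for roots of polynomials \cite{gg,pr}. Here the regularity of the curve is itself the unknown.

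Section 2 collects the facts on subanalytic sets that we use and proves four lemmas. Section 3 treats controls that satisfy the strong Weierstrass condition. In Section 4 we apply the results to optimal control with a geometric constraint. Section 5 deals with inequality and conic constraints and contains the examples. Section 6 concludes.

\section{Preliminaries and preliminary results}

We write $|\cdot|$ for the Euclidean norm, $B(x,\delta)$ for an open ball and $\bar B$ for the closed unit ball. For a function $\psi$ on a set $P\subset\R$, $\osc(\psi;P)$ is the diameter of $\psi(P)$. The $q$-variation of $\psi$ is the supremum of $\sum|\psi(s_{i+1})-\psi(s_i)|^q$ over finite increasing sequences in $P$; for $q=1$ it is denoted by $\Var(\psi;P)$. If $\psi$ has bounded variation on an interval, $D\psi$ is its derivative measure. The singular part $D^s\psi$ is the sum of a purely atomic part and the nonatomic Cantor part $D^c\psi$.

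We call a set {\em definable} if it is globally subanalytic, and a map definable if its graph is. Semialgebraic sets and bounded subanalytic sets are definable. A family of sets is definable if it consists of the fibers of one definable set. We use the following standard facts; see \cite{dm}.
\begin{itemize}
\item[(D1)] A set described by a first-order formula in terms of definable sets is definable.
\item[(D2)] A definable family of nonempty sets has a definable selection.
\item[(D3)] In a definable family of subsets of $\R$, the number of connected components is bounded. A definable real function of one variable is $C^1$ and monotone on each interval complementary to some finite set. In a definable family of functions, the size of this set is bounded.
\item[(D4)] A definable function $g:(0,\infty)\to\R$ either vanishes near $0$ or satisfies $g(h)\sim ch^\gamma$ as $h\downarrow0$, with $c\ne0$ and $\gamma$ rational. The same holds at infinity.
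\end{itemize}

The first lemma says that, outside a bounded number of scales, every point of a moving definable set can follow the motion with bounded logarithmic speed.

\begin{lemma}\label{lem:transport}
Let $X_{a,h}\subset\R^l$ be a definable family, indexed by a parameter $a$ and by $h>0$. There are constants $C,N$, and for each $a$ a set $Z_a\subset(0,\infty)$ of at most $N$ points, with the following property. If $[h/2,2h]\cap Z_a=\emptyset$ and $\zeta\in X_{a,h}$, then there is $e\in\R^l$ such that
\begin{equation}\label{eq:transport}
h|e_i|\le C|\zeta_i|\quad(1\le i\le l),\qquad \dist(\zeta+\delta e,X_{a,h+\delta})=o(|\delta|)\quad(\delta\to0).
\end{equation}
\end{lemma}

\begin{proof}
For $c\ge1$, let $Y_{a,c}$ be the set of those $h$ for which some $\zeta\in X_{a,h}$ admits no $e$ satisfying \eqref{eq:transport} with $C=c$. By (D1) and (D3), the number of components of $Y_{a,c}$ is bounded independently of $(a,c)$. It suffices to find $c$ such that no $Y_{a,c}$ contains an interval $[b,2b]$, for then we may form $Z_a$ by taking one point from each component.

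Suppose that there is no such $c$. By (D2) there are definable functions $a(c)$, $b=b(c)$ and $\zeta(c,h)$ such that, for every $h\in[b,2b]$, the point $\zeta(c,h)$ witnesses $h\in Y_{a(c),c}$. By (D3), after finitely many points are removed, $[b,2b]$ splits into at most $N_1$ open intervals on which $\zeta(c,\cdot)$ is $C^1$ and all the functions $\zeta_i$ and $h|\partial_h\zeta_i|-c|\zeta_i|$ have a constant sign in $\{-1,0,1\}$. The number $N_1$ does not depend on $c$.

On such an interval $e=\partial_h\zeta$ satisfies the second condition in \eqref{eq:transport}, so it violates the first. Hence some coordinate satisfies $h|\partial_h\zeta_i|>c|\zeta_i|>0$ throughout the interval. Let $[h_1,h_2]$ be the middle third of the first interval of greatest length. For the corresponding coordinate,
\[
\big|\log|\zeta_i(c,h_2)|-\log|\zeta_i(c,h_1)|\big|\ge c\,\frac{h_2-h_1}{2b}\ge\frac{c}{6N_1}.
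\]
The numbers $h_1,h_2$ and the least such index $i$ are definable functions of $c$. The larger of $|\zeta_i(c,h_2)/\zeta_i(c,h_1)|$ and its reciprocal is therefore a definable function of $c$ that grows exponentially. This contradicts (D4).
\end{proof}

If every $X_{a,h}$ is a single point $\zeta(h)$, then \eqref{eq:transport} says that $\zeta$ is differentiable at $h$ with $h|\zeta_i'(h)|\le C|\zeta_i(h)|$.

The next lemma is the source of the bound on the variation.

\begin{lemma}\label{lem:var}
For each $N$ there is a constant $C_N$ with the following property. Let $P\subset\R$ be finite, let $\psi:P\to\R$, and let $\tau:P\to\R$ be nondecreasing. Suppose that to every $t\in P$ corresponds a set $Z_t\subset(0,\infty)$ of at most $N$ points such that, whenever $0<b\le b'$ and $[b/4,4b']\cap Z_t=\emptyset$, each of the sets $P\cap[t+b,t+b']$ and $P\cap[t-b',t-b]$ carries a monotone function $g$ with
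\[
|\psi(s)-g(s)|\le|\tau(s)-\tau(t)|.
\]
Then $\Var(\psi;P)\le C_N\big(\osc(\psi;P)+\osc(\tau;P)\big)$.
\end{lemma}

\begin{proof}
A {\em block} is a nonempty set $I$ of consecutive points of $P$. Let $\ell(I)$ be its diameter, and define its depth by
\[
d(I)=\max_{t\in I}\#\big(Z_t\cap(0,4\ell(I)]\big).
\]
Depth is nondecreasing under inclusion and is at most $N$. We prove by induction on $d\ge0$ that every block $I$ of depth at most $d$ satisfies the asserted inequality with some constant $C_d$. Put $C_{-1}=0$.

Starting at $\min I$, take the shortest block in $I$ that has at least two points and has depth $d$. Start again at its last point, and continue as long as possible. Call the resulting blocks {\em full}. The block that remains at the end is a single point or has depth less than $d$. The same is true of a full block from which the last point has been deleted. If $I_1,I_2,\dots$ are the full blocks together with the remaining one, the induction hypothesis gives
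\begin{equation}\label{eq:blocks}
\Var(\psi;I)\le(C_{d-1}+1)\Big(\sum_j\osc(\psi;I_j)+\osc(\tau;I)\Big).
\end{equation}

Collect the full blocks in successive groups of $35$, and identify each group $Q$ with the union of its blocks. At most $35$ blocks are left over. Let $I_j$ be a block of least diameter in $Q$, and let $t\in I_j$ realize its depth $d$. Since $d(I)\le d$, the set $Z_t$ does not meet $(4\ell(I_j),4\ell(I)]$. At least $17$ blocks of $Q$ lie on one side of $I_j$. Suppose that this is the right side. The hypothesis, with $b=17\ell(I_j)$ and $b'=\ell(I)$, gives a monotone function $g_Q$ such that
\[
|\psi(s)-g_Q(s)|\le\tau(s)-\tau(\min Q)\qquad(s\in I,\ s\ge\max Q).
\]
The case of the left side is symmetric. Thus the groups fall into four classes, according to the side and to the direction of monotonicity.

Let $Q_1,Q_2,\dots$ be, in order, the groups with the right side and a nondecreasing $g_Q$. Put $b_i=\max Q_i$ and $e_i=\tau(b_{i+1})-\tau(\min Q_i)$. On $I\cap[b_i,b_{i+1}]$, which contains $Q_{i+1}$, we have $|\psi-g_{Q_i}|\le e_i$. Hence
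\[
\osc(\psi;Q_{i+1})\le g_{Q_i}(b_{i+1})-g_{Q_i}(b_i)+2e_i\le\psi(b_{i+1})-\psi(b_i)+4e_i .
\]
The differences telescope, and $\sum e_i\le2\osc(\tau;I)$. Including $Q_1$, we obtain
\[
\sum_i\osc(\psi;Q_i)\le2\osc(\psi;I)+8\osc(\tau;I).
\]
The other three classes satisfy the same bound. Therefore
\[
\sum_j\osc(\psi;I_j)\le35\big(9\osc(\psi;I)+32\osc(\tau;I)\big),
\]
and \eqref{eq:blocks} completes the induction.
\end{proof}

The last two lemmas use known arguments. The first is a one-dimensional form of the pointwise description of Sobolev functions \cite{haj}, and the second uses the gap argument of Besicovitch and Taylor \cite{bt}.

\begin{lemma}\label{lem:chain}
Let $T$ have full measure in an interval, let $k:T\to[0,\infty)$ be integrable, and let $\sigma$ be a finite positive measure. Suppose that $g:T\to\R$ satisfies
\[
g(s')-g(s)\le(k(s)+k(s'))(s'-s)+\sigma((s,s'])
\]
for all $s<s'$ in $T$. Then $g(s')-g(s)\le4\int_s^{s'}k+\sigma((s,s'])$ for all such $s,s'$.
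\end{lemma}

\begin{proof}
Divide $(s,s')$ into $j$ equal intervals. In the interior of each, choose a point of $T$ at which $k$ does not exceed its mean over that interval. Adding the inequalities for consecutive points gives the claim up to the error $2(k(s)+k(s'))(s'-s)/j$. Let $j\to\infty$.
\end{proof}

\begin{lemma}\label{lem:power}
Let $\nu$ be a finite positive Borel measure on $\R$ and let $0<\gamma<1$. The set of points $t$ such that $\nu(\{t\})=0$ and
\[
0<\liminf_{h\downarrow0}h^{-\gamma}\nu((t,t+h])\le\limsup_{h\downarrow0}h^{-\gamma}\nu((t,t+h])<\infty
\]
is $\nu$-null.
\end{lemma}

\begin{proof}
Otherwise there are $c,h_0>0$ and a compact subset $K$ of diameter at most $h_0$ such that $\nu(K)>0$ and $h^\gamma/c\le\nu((t,t+h])\le ch^\gamma$ for $t\in K$ and $0<h\le h_0$. The distribution function of $\nu$ has an infinite right derivative on $K$, so $K$ is Lebesgue null. Let $h_1,h_2,\dots$ be the lengths of the bounded gaps of $K$. The lower bound at their left endpoints gives $\sum h_i^\gamma<\infty$. Removing the first $j$ gaps from the convex hull of $K$ leaves finitely many closed intervals. The length of each is the sum of the lengths of the gaps in it. The upper bound and the subadditivity of $h\mapsto h^\gamma$ give $\nu(K)\le c\sum_{i>j}h_i^\gamma$, which tends to zero. This is a contradiction.
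\end{proof}

\section{Controls satisfying a strong Weierstrass condition}

In this section $S\subset\R^n\times\R^m$ is compact, $\phi:S\to\R^n$ and $F:S\to\R$ are Lipschitz, and
\[
H(x,u,q)=\langle q,\phi(x,u)\rangle-F(x,u).
\]
A {\em process} consists of an absolutely continuous $x_*$ and a measurable $u_*$ such that
\[
(x_*(t),u_*(t))\in S,\qquad \dot x_*(t)=\phi(x_*(t),u_*(t))\qquad\text{a.e. }t\in[t_0,t_1].
\]

\begin{defn}\label{def:W}
Let $\alpha>0$, let $p:[t_0,t_1]\to\R^n$ have bounded variation, and let $k\ge1$ be integrable. A process satisfies the {\em strong Weierstrass condition} with constant $\alpha$, costate $p$ and multiplier $k$ if, for almost every $t$ and all $(x,u)\in S$,
\begin{equation}\label{eq:W}
H(x,u,p(t))+\alpha|u-u_*(t)|^2\le H(x_*(t),u_*(t),p(t))+k(t)|x-x_*(t)|.
\end{equation}
\end{defn}

No adjoint equation is required of $p$. For $x=x_*(t)$, inequality \eqref{eq:W} is the Weierstrass condition with quadratic growth. If the nonempty slices of $S$ depend on $x$ in a Lipschitz way for the Hausdorff distance, this special case implies \eqref{eq:W} with a constant $k$. In general $k$ is unbounded.

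We fix a process satisfying \eqref{eq:W}. We take $p$ right-continuous, and continuous at $t_1$, and put
\[
\mu=k\,dt+|Dp| .
\]
Let $R$ be a bound for $|p|$. In this section $C$ and $N$ denote constants that depend only on $S,\phi,F,\alpha$ and $R$; their values may change from line to line.

Let $\G$ be the closed set of all $z=(x,u,q,L)\in S\times R\bar B\times[1,\infty)$ such that
\[
H(x',u',q)+\alpha|u'-u|^2\le H(x,u,q)+L|x'-x|\qquad\forall(x',u')\in S.
\]
Let $T$ be the set of those $t\in(t_0,t_1)$ for which $\mu(\{t\})=0$ and
\[
z_*(t):=(x_*(t),u_*(t),p(t),k(t))\in\G .
\]
It has full Lebesgue measure. For $z=(x,u,q,L)$ and $\bar z=(\bar x,\bar u,\bar q,\bar L)$ in $\G$, write $\phi(z)=\phi(x,u)$ and
\[
W(z,\bar z)=H(\bar x,\bar u,q)-H(x,u,q).
\]
For $z,z',\bar z\in\G$ we have
\begin{align}
W(z,\bar z)&\le L|x-\bar x|-\alpha|u-\bar u|^2,\label{eq:G1}\\
W(z,\bar z)&\ge\alpha|u-\bar u|^2-\bar L|x-\bar x|-|q-\bar q|\,|\phi(z)-\phi(\bar z)|,\label{eq:G2}\\
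W(z',\bar z)-W(z,\bar z)&\le L'|x'-x|+|q'-q|\,|\phi(z)-\phi(\bar z)|.\label{eq:G3}
\end{align}
Inequality \eqref{eq:G1} is the definition of $\G$. The other two follow from it and from the identities
\begin{align*}
W(z,\bar z)+W(\bar z,z)&=\langle q-\bar q,\phi(\bar z)-\phi(z)\rangle,\\
W(z',\bar z)-W(z,\bar z)&=W(z',z)+\langle q'-q,\phi(\bar z)-\phi(z)\rangle .
\end{align*}

We first record what holds without subanalyticity.

\begin{proposition}\label{prop:two}
After a change on a null set, $u_*$ is right-continuous, has left limits, is continuous at $t_1$, and satisfies
\begin{align}
|u_*(s')-u_*(s)|^2&\le C\mu((s,s'])&&(t_0\le s<s'\le t_1),\label{eq:two}\\
|u_*(t)-u_*(t-)|&\le C|p(t)-p(t-)|&&(t_0<t\le t_1).\label{eq:jump}
\end{align}
In particular, $u_*$ has finite $2$-variation.
\end{proposition}

\begin{proof}
Put $H_*(s)=H(x_*(s),u_*(s),p(s))$. Since $x_*$ is Lipschitz, \eqref{eq:W} gives, for $s,s'\in T$ in either order,
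\begin{equation}\label{eq:basic}
H_*(s')-H_*(s)+\alpha|u_*(s')-u_*(s)|^2\le Ck(s)|s'-s|+C|p(s')-p(s)|.
\end{equation}
By Lemma \ref{lem:chain} applied to $\pm H_*$, we have $|H_*(s')-H_*(s)|\le C\mu((s,s'])$ for $s<s'$ in $T$. Choose $r\in T\cap(s,s')$ with $k(r)(s'-s)\le\mu((s,s'])$. Applying \eqref{eq:basic} to the pairs $(r,s)$ and $(r,s')$ proves \eqref{eq:two} on $T$. Hence $u_*|_T$ has one-sided limits everywhere. Extend it by its right limits, and by its left limit at $t_1$. Inequality \eqref{eq:two} passes to the limit.

By \eqref{eq:G1} and \eqref{eq:G2}, for $s,s'\in T$,
\begin{align*}
2\alpha|u_*(s')-u_*(s)|^2&\le C(k(s)+k(s'))|s'-s|\\
&\quad+C|p(s')-p(s)|\big(|u_*(s')-u_*(s)|+|s'-s|\big).
\end{align*}
For $t\in(t_0,t_1)$, choose $s\in T\cap(t-\delta,t)$ and $s'\in T\cap(t,t+\delta)$ at which $k$ does not exceed its means over these intervals. The first term on the right is at most $C\int_{t-\delta}^{t+\delta}k$. Letting $\delta\downarrow0$ gives \eqref{eq:jump}.
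\end{proof}

From now on we use this representative of $u_*$. For $0<\eps\le1$ and $t<s$, put
\[
\rho_\eps(t,s)=\rho_\eps(s,t)=\eps\osc(u_*;(t,s))+\eps^{-1}\mu([t,s]).
\]
The next proposition constructs a definable model of the control from each time $t$. It is essential that the constants do not depend on $\eps$.

\begin{proposition}\label{prop:model}
Suppose that $S,\phi,F$ are definable. For every $\eps\in(0,1]$, every $t\in[t_0,t_1]$ and each choice of the sign $\pm$, there are a definable map $\bar u:(0,\infty)\to\R^m$ and a set $Z\subset(0,\infty)$ of at most $N$ points such that:
\begin{itemize}
\item[\rm(a)] each coordinate of $\bar u$ is monotone on each component of $(0,\infty)\setminus Z$;
\item[\rm(b)] if $h>0$, $s=t\pm h\in[t_0,t_1]$ and $[h/4,2h]\cap Z=\emptyset$, then
\[
|u_*(s)-\bar u(h)|\le C\rho_\eps(t,s).
\]
\end{itemize}
\end{proposition}

\begin{proof}
It suffices to treat the sign $+$. Indeed, reversing time and changing the signs of $\phi$ and $p$ preserves \eqref{eq:W}, and by \eqref{eq:jump} it changes the representative of the control at $s$ by at most $C\mu(\{s\})$.

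{\em Step 1: the model.} Let $x_0=x_*(t)$, $\xi=\phi(x_*(t),u_*(t))$ and $q_0=p(t)$. We regard $a=(x_0,\xi,q_0,\eps)$ as a parameter ranging over $\R^{3n}\times(0,1]$. For $h>0$ and $z=(x,u,q,L)\in\G$, put
\[
y_h(z)=\frac{\eps}{h}(x-x_0-h\xi),\qquad d_h(z)=|y_h(z)|+|q-q_0|+\frac{Lh}{\eps}.
\]
The function $d_h$ is continuous and coercive on $\G$, so it attains its minimum $\bar d(h)>0$. By (D1) and (D2) there is a minimizer
\[
\bar z(h)=(\bar x(h),\bar u(h),\bar q(h),\bar L(h))
\]
that is definable jointly in $(a,h)$. Apply Lemma \ref{lem:transport} to the family of single points $(\bar z(h),\bar d(h))$, and to the family
\[
X_{a,h}=\big\{\big(z,\ y_h(z),\ q-q_0,\ W(z,\bar z(h))\big):\ z=(x,u,q,L)\in\G\big\}.
\]
Let $Z$ consist of the two exceptional sets and of the points that (D3) provides for (a). All the constants obtained are independent of $a$.

{\em Step 2: first estimates.} Fix $s=t+h_1\le t_1$ with $[h_1/4,2h_1]\cap Z=\emptyset$. The conclusions of Lemma \ref{lem:transport} hold at every $h\in[h_1/2,h_1]$. In particular, $\bar z$ is Lipschitz on this interval and $|\bar d'|\le C\bar d/h$ there. We may assume that $s\in T$. The general case follows by approaching $s$ from the left through $T$ and using \eqref{eq:jump}.

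Write $\rho=\rho_\eps(t,s)$. Since $k\ge1$ and $\phi$ is Lipschitz,
\begin{equation}\label{eq:budget}
h_1\le\int_t^sk\le\eps\rho,\qquad |Dp|((t,s])\le\rho,\qquad |\dot x_*-\xi|\le\frac{C\rho}{\eps}\quad\text{a.e. on }(t,s).
\end{equation}
For $0<h\le h_1$ with $t+h\in T$, put $z(h)=z_*(t+h)$. Then
\begin{equation}\label{eq:tube}
|y_h(z(h))|+|p(t+h)-q_0|\le C\rho .
\end{equation}
Choose $h_0\in(h_1/2,h_1)$ such that $t+h_0\in T$ and $k(t+h_0)h_1\le2\eps\rho$. Then $\bar d(h_0)\le d_{h_0}(z(h_0))\le C\rho$. The bound on $\bar d'$ gives $\bar d\le C\rho$ on $[h_0,h_1]$.

Let $A=\{h\in[h_0,h_1]:t+h\in T\}$. For $h\in A$ we obtain
\[
|x_*(t+h)-\bar x(h)|\le\frac{Ch\rho}{\eps},\qquad |p(t+h)-\bar q(h)|\le C\rho,\qquad \bar L(h)\le\frac{C\eps\rho}{h}.
\]
In particular, $\bar L(h)|x_*(t+h)-\bar x(h)|\le C\rho^2$. Since $\bar L\ge1$ and $S$ is bounded, it follows that $|x_*(t+h)-\bar x(h)|\le C\min(\rho^2,1)\le C\rho$. Define
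\[
\omega=\rho+\sup_{h\in A}|u_*(t+h)-\bar u(h)|,\qquad w(h)=W(z(h),\bar z(h))\quad(h\in A).
\]
Then $|\phi(z(h))-\phi(\bar z(h))|\le C\omega$ on $A$. Inequalities \eqref{eq:G1} and \eqref{eq:G2} give
\begin{equation}\label{eq:wbounds}
w(h_0)\le C\rho^2,\qquad w(h)\ge\alpha|u_*(t+h)-\bar u(h)|^2-C\rho\omega\quad(h\in A).
\end{equation}
It remains to bound $w$ from above at the times at which $k$ is large.

{\em Step 3: the increments of $w$.} Let $h<h'$ belong to $A$. By \eqref{eq:G3} and the Lipschitz continuity of $\bar z$,
\[
w(h')-w(h)\le Kk(t+h')(h'-h)+C\omega|Dp|((t+h,t+h']),
\]
where $K$ is a finite number whose size will not matter. By Lemma \ref{lem:chain}, the function
\[
h\mapsto w(h)-4K\int_t^{t+h}k-C\omega|Dp|((t,t+h])
\]
is nonincreasing on $A$. The increment of a nonincreasing function is at most the integral of its derivative. Hence $w$ has almost everywhere an integrable derivative relative to $A$, and
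\begin{equation}\label{eq:wint}
w(h)\le w(h_0)+\int_{h_0}^hw'+C\rho\omega\qquad(h\in A).
\end{equation}

{\em Step 4: the derivative of $w$.} Let $h\in A\cap(h_0,h_1)$ be such that $w'(h)$ exists, $x_*$ and $p$ are differentiable at $t+h$, the last bound in \eqref{eq:budget} holds there, and $t+h$ is a Lebesgue point of $k$. Almost every $h$ has these properties. Choose $\delta_j\downarrow0$ with $h+\delta_j\in A$ and $k(t+h+\delta_j)\le2k(t+h)$.

Apply \eqref{eq:transport} to the point of $X_{a,h}$ determined by $z(h)$. In view of \eqref{eq:tube}, we obtain $z_j=(x_j,u_j,q_j,L_j)\in\G$ with $z_j\to z(h)$ and
\begin{align}
|y_{h+\delta_j}(z_j)-y_h(z(h))|+|q_j-p(t+h)|&\le C\rho\,\delta_j/h+o(\delta_j),\label{eq:move1}\\
|W(z_j,\bar z(h+\delta_j))-w(h)|&\le C|w(h)|\,\delta_j/h+o(\delta_j).\label{eq:move2}
\end{align}
By the definition of $y_h$,
\[
\eps\big(x_j-x_*(t+h)-\delta_j\xi\big)=(h+\delta_j)\,y_{h+\delta_j}(z_j)-h\,y_h(z(h)).
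\]
Together with \eqref{eq:budget}, \eqref{eq:tube} and \eqref{eq:move1}, this gives
\begin{align*}
|x_j-x_*(t+h+\delta_j)|&\le C\rho\,\delta_j/\eps+o(\delta_j),\\
|q_j-p(t+h+\delta_j)|&\le\big(|\dot p(t+h)|+C\rho/h\big)\delta_j+o(\delta_j).
\end{align*}
Also $|\phi(z_j)-\phi(\bar z(h+\delta_j))|\le C\omega+o(1)$. Now use \eqref{eq:G3} with $z=z_j$, $z'=z(h+\delta_j)$ and $\bar z=\bar z(h+\delta_j)$. Add \eqref{eq:move2}, divide by $\delta_j$ and pass to the limit. The result is
\begin{equation}\label{eq:wder}
w'(h)\le C\Big(\frac{|w(h)|}{h}+\frac{\rho\,k(t+h)}{\eps}+\omega|\dot p(t+h)|+\frac{\rho\omega}{h}\Big).
\end{equation}

{\em Step 5: conclusion.} By \eqref{eq:budget} and $h_1\le2h_0$, the last three terms in \eqref{eq:wder} have integral at most $C\rho\omega$ over $[h_0,h_1]$. By \eqref{eq:wbounds}, $|w|\le w^++C\rho\omega$, where $w^+=\max(w,0)$. Thus \eqref{eq:wint} yields
\[
w^+(h)\le C\rho\omega+C\int_{h_0}^h\frac{w^+(r)}{r}\,dr\qquad(h\in A).
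\]
Gronwall's inequality gives $w\le C\rho\omega$ on $A$. By \eqref{eq:wbounds} again, $(\omega-\rho)^2\le C\rho\omega$, so $\omega\le C\rho$. Since $h_1\in A$, this proves (b).
\end{proof}

We now come to the principal result of this section.

\begin{thm}\label{thm:bv}
Let $S$ be compact and subanalytic, and let $\phi$ and $F$ be Lipschitz and subanalytic on $S$. Suppose that a process $(x_*,u_*)$ satisfies the strong Weierstrass condition with constant $\alpha$, costate $p$ and multiplier $k$. Then, after a change on a null set, $u_*$ has bounded variation, and
\begin{gather}
\Var(u_*;[t_0,t_1])\le C\Big(1+\Var(p;[t_0,t_1])+\int_{t_0}^{t_1}k\,dt\Big),\label{eq:bv}\\
|D^su_*|\le C|D^sp|.\label{eq:sing}
\end{gather}
The constant $C$ depends only on $S,\phi,F,\alpha$ and a bound for $|p|$. In particular, $u_*$ is absolutely continuous on every compact interval on which $p$ is.
\end{thm}

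\begin{proof}
Fix $\eta>0$ and $\eps\in(0,1]$. Put $r_0=t_0$, and let $r_{i+1}$ be the first time $r>r_i$ at which $|u_*(r)-u_*(r_i)|\ge\eta$, as long as there is one. By Proposition \ref{prop:two} these times are well defined and form a finite set $P$. Moreover,
\[
\osc(u_*;[r_i,r_{i+1}])\le2|u_*(r_{i+1})-u_*(r_i)|.
\]
Define $\tau$ on $P$ by $\tau(r_0)=0$ and
\[
\tau(r_{i+1})-\tau(r_i)=2\eps|u_*(r_{i+1})-u_*(r_i)|+\eps^{-1}\mu([r_i,r_{i+1}]).
\]
Then $\rho_\eps(t,s)\le|\tau(s)-\tau(t)|$ for distinct $t,s\in P$. For $t\in P$, let $Z_t$ be the union of the two sets given by Proposition \ref{prop:model}. Each coordinate of $u_*$ satisfies the hypotheses of Lemma \ref{lem:var}, with $C\tau$ in place of $\tau$. Since $S$ is bounded, we obtain
\[
\Var(u_*;P)\le C\big(1+\eps\Var(u_*;P)+\eps^{-1}\mu([t_0,t_1])\big),
\]
where $C$ is independent of $\eps$ and $\eta$. Choose $\eps$ with $C\eps\le1/2$ and absorb the second term. This bounds $\Var(u_*;P)$ by the right side of \eqref{eq:bv}. The right-continuous step function that agrees with $u_*$ on $P$ and jumps only on $P$ is uniformly within $\eta$ of $u_*$. Letting $\eta\downarrow0$ proves \eqref{eq:bv}, by the lower semicontinuity of the variation.

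The atomic part of \eqref{eq:sing} is \eqref{eq:jump}. For the Cantor part, put $\nu=|Du_*|$, and let $\theta$ be the density of the $\nu$-absolutely continuous part of $\mu$. For $|D^cu_*|$-almost every $t$, neither $\mu$ nor $\nu$ has an atom at $t$, and with $I_h=(t,t+h]$,
\[
\frac{\nu(I_h)}{h}\to\infty,\qquad\frac{|u_*(t+h)-u_*(t)|}{\nu(I_h)}\to1,\qquad\frac{\mu(I_h)}{\nu(I_h)}\to\theta(t)\qquad(h\downarrow0).
\]
These one-sided limits follow from Lebesgue's differentiation theorem after reparametrizing by the distribution function of $\mu+\nu$.

Fix $\eps\in(0,1]$ with $C\eps\le1/4$, where $C$ is the constant in Proposition \ref{prop:model}(b). Let $t$ be a point as above with $\theta(t)<\eps^2$. For all small $h>0$, that proposition gives
\[
|u_*(t+h)-\bar u(h)|\le\tfrac12\nu(I_h).
\]
Hence $\nu(I_h)$ is comparable to the definable function $|\bar u(h)-u_*(t)|$, and by (D4) to $h^\gamma$ for some rational $\gamma$. Since $\nu(I_h)\to0$ and $\nu(I_h)/h\to\infty$, we have $0<\gamma<1$. By Lemma \ref{lem:power}, such points $t$ form a $\nu$-null set. Thus $\theta\ge\eps^2$ almost everywhere for $|D^cu_*|$, which means that $\eps^2|D^cu_*|\le\mu$. The measure $|D^cu_*|$ is carried by a Lebesgue null set containing no atom of $\mu$, and on such a set $\mu$ equals $|D^cp|$. This proves \eqref{eq:sing}.
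\end{proof}

\section{Optimal control with a geometric constraint}

We now consider the problem
\begin{eqnarray*}
(P)\qquad\min&&J(x,u):=\int_{t_0}^{t_1}F(x(t),u(t))\,dt+f(x(t_0),x(t_1)),\\
\text{s.t.}&&\dot x(t)=\phi(x(t),u(t))\quad\text{a.e. }t\in[t_0,t_1],\\
&&\Phi(x(t),u(t))\in\Omega\quad\text{a.e. }t\in[t_0,t_1],\\
&&(x(t_0),x(t_1))\in E,
\end{eqnarray*}
over absolutely continuous $x$ and $u\in L^\infty([t_0,t_1];\R^m)$. Pure state constraints and pure control constraints are included as components of $\Phi$. Time-dependent data are included by treating $t$ as a state. The Hamiltonian $H$ is defined as in Section 3, and we put
\[
G(x,u)=\dist(\Phi(x,u),\Omega).
\]
We use the following hypotheses.
\begin{itemize}
\item[(H1)] The maps $F,\phi,\Phi,f$ are locally Lipschitz, and the sets $\Omega,E$ are closed.
\item[(H2)] We have $\phi(x,u)=\phi_0(x)+\phi_1(x)u$. There is $\alpha>0$ such that $F(x,\cdot)-\alpha|\cdot|^2$ and $G(x,\cdot)$ are convex for every $x$.
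\item[(H3)] The maps $F,\phi,\Phi$ and the set $\Omega$ are subanalytic.
\end{itemize}

Let $(x_*,u_*)$ be an admissible pair. Let $S$ be the intersection of $\Phi^{-1}(\Omega)$ with a closed ball that contains almost all values of $(x_*,u_*)$. Under (H1) and (H3), the set $S$ and the restrictions of $\phi$ and $F$ to it are definable. For $u$ near $u_*$ in $L^\infty$, let $x_u$ be the trajectory with control $u$ and initial state $x_*(t_0)$. The following is a form of Clarke's calmness of a problem \cite{clarke}, with the constraint violation measured in the supremum norm.

\begin{defn}\label{def:calm}
An admissible pair $(x_*,u_*)$ is a {\em calm minimizer} of $(P)$ if there is $\kappa>0$ such that, for all $u$ in an $L^\infty$ neighborhood of $u_*$,
\begin{equation}\label{eq:calm}
J(x_u,u)+\kappa\|G(x_u,u)\|_\infty+\kappa\dist\big((x_u(t_0),x_u(t_1)),E\big)\ge J(x_*,u_*).
\end{equation}
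\end{defn}

A sufficient condition of Slater type is given in Section 5.

\begin{proposition}\label{prop:calm}
Under {\rm(H1)} and {\rm(H2)}, a calm minimizer satisfies the strong Weierstrass condition on $S$ with some costate and some multiplier.
\end{proposition}

\begin{proof}
For $u\in L^\infty$, put
\[
\mathcal F(u)=\int_{t_0}^{t_1}\big(F(x_*,u)-F(x_*,u_*)\big)\,dt,\qquad(\mathcal Tu)(t)=\int_{t_0}^t\phi_1(x_*)(u-u_*)\,ds.
\]
For $u$ near $u_*$, Gronwall's inequality bounds $\|x_u-x_*\|_\infty$ by a multiple of $\|\mathcal Tu\|_\infty$. By \eqref{eq:calm} and (H1), there is therefore $c>0$ such that
\[
\mathcal F(u)+\kappa\|G(x_*,u)\|_\infty+c\|\mathcal Tu\|_\infty\ge0
\]
near $u_*$. The left side is convex and vanishes at $u_*$, so the inequality holds on all of $L^\infty$. Thus, in $\R\times L^\infty\times C([t_0,t_1];\R^n)$, the convex set
\[
\{(r,g,y):\ r\ge\mathcal F(u),\ g\ge G(x_*,u),\ y=\mathcal Tu\ \text{ for some }u\in L^\infty\}
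\]
contains the origin and misses the open convex cone $\{r+\kappa\|g\|_\infty+c\|y\|_\infty<0\}$. Separate the two sets. The coefficient of $r$ is positive, because the cone contains $(-1,0,0)$. We obtain a positive functional $\Lambda\in(L^\infty)^*$ and a vector measure $\beta$ such that
\begin{equation}\label{eq:sep}
\mathcal F(u)+\Lambda(G(x_*,u))+\int\langle\mathcal Tu,d\beta\rangle\ge0\qquad\forall u\in L^\infty .
\end{equation}

By the Yosida--Hewitt theorem \cite{yh}, $\Lambda=k_0\,dt+\Lambda_s$, where $k_0\ge0$ is integrable and $\Lambda_s$ is concentrated on each member of a sequence of sets $A_j$ whose Lebesgue measures tend to zero. Put $p(t)=-\beta((t,t_1])$. Given $v\in\R^m$ and a measurable set $A$ disjoint from some $A_j$, take $u=v$ on $A$ and $u=u_*$ elsewhere. Then $\Lambda_s(G(x_*,u))=0$, and by Fubini's theorem \eqref{eq:sep} becomes
\[
\int_A\big(H(x_*,u_*,p)-H(x_*,v,p)+k_0G(x_*,v)\big)\,dt\ge0 .
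\]
Let $v$ range over a countable dense set. It follows that, for almost every $t$, the point $u_*(t)$ minimizes $-H(x_*(t),\cdot,p(t))+k_0(t)G(x_*(t),\cdot)$. By strong convexity,
\[
H(x_*(t),v,p(t))+\alpha|v-u_*(t)|^2\le H(x_*(t),u_*(t),p(t))+k_0(t)G(x_*(t),v)
\]
for all $v$. If $(x,v)\in S$, then $G(x,v)=0$. The Lipschitz continuity of $G$ and $H$ on bounded sets now gives \eqref{eq:W}, with $k$ a multiple of $1+k_0$.
\end{proof}

Combining Propositions \ref{prop:calm} and \ref{prop:two} with Theorem \ref{thm:bv}, we obtain our main result.

\begin{thm}\label{thm:main}
Let $(x_*,u_*)$ be a calm minimizer of $(P)$, and assume {\rm(H1)} and {\rm(H2)}. Then, after a change on a null set, $u_*$ has finite $2$-variation on $[t_0,t_1]$. If {\rm(H3)} also holds, then $u_*$ has bounded variation on $[t_0,t_1]$.
\end{thm}

In particular, the closure in measure of the graph of $u_*$ consists only of the points $(t,u_*(t-))$ and $(t,u_*(t+))$.

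We turn to the pointwise qualification of \cite{ly}. Let $\partial^L$ and $N^L$ denote the limiting subdifferential and the limiting normal cone. The WBCQ holds at $(x,u)\in\Phi^{-1}(\Omega)$ if
\[
(\zeta,0)\in\partial^L\langle\lambda,\Phi\rangle(x,u),\quad\lambda\in N^L_\Omega(\Phi(x,u))\quad\Longrightarrow\quad\zeta=0 .
\]
The constraint mapping $M(y)=\{(x,u):\Phi(x,u)+y\in\Omega\}$ is calm at $(0,x,u)$ if, near $(x,u)$, the distance to $\Phi^{-1}(\Omega)$ is bounded by a multiple of $G$. In the normal case, the necessary conditions of \cite{cp,ly} include the Weierstrass condition \eqref{eq:weier} below, with an absolutely continuous costate.

\begin{thm}\label{thm:wbcq}
Assume {\rm(H1)--(H3)}. Let $(x_*,u_*)$ be admissible, and suppose that almost all its values lie in a compact set $K\subset\Phi^{-1}(\Omega)$ at every point $(x,u)$ of which the WBCQ holds and $M$ is calm at $(0,x,u)$. Suppose that there are $r>0$ and an absolutely continuous $p$ such that, for almost every $t$,
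\begin{equation}\label{eq:weier}
\begin{gathered}
H(x_*(t),v,p(t))\le H(x_*(t),u_*(t),p(t))\\
\text{whenever }\Phi(x_*(t),v)\in\Omega\text{ and }|v-u_*(t)|<r .
\end{gathered}
\end{equation}
Then, after a change on a null set, $u_*$ is absolutely continuous on $[t_0,t_1]$.
\end{thm}

\begin{proof}
The sets $U(x)=\{v:\Phi(x,v)\in\Omega\}$ are convex by (H2). At a point of $K$, calmness implies that every limiting normal to the graph of $U$ belongs to $\partial^L\langle\lambda,\Phi\rangle$ for some $\lambda\in N^L_\Omega(\Phi)$ \cite[Proposition 3.4]{io}. As in \cite{ly}, the WBCQ and the Mordukhovich criterion \cite[Theorem 9.40]{rw} then show that $U$ is pseudo-Lipschitz around that point. By compactness there are $\ell\ge1$ and $\delta\in(0,r]$ such that, for all $(x,u)\in K$,
\[
U(y)\cap B(u,\delta)\subset U(y')+\ell|y-y'|\bar B\qquad\forall y,y'\in B(x,\delta).
\]
Fix $\theta\in(0,1/2]$ with $\theta\operatorname{diam}S\le\delta/4$. Let $t$ be such that \eqref{eq:weier} holds and $(x,u):=(x_*(t),u_*(t))\in K\cap S$, and write $q=p(t)$.

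Take $(y,v)\in S$ with $\ell|y-x|\le\delta/4$, and put $v_\theta=(1-\theta)u+\theta v$. Choose $u'\in U(y)$ with $|u'-u|\le\ell|y-x|$. The point $(1-\theta)u'+\theta v$ lies in $U(y)\cap B(u,\delta)$. Hence there is $v'\in U(x)$ with $|v'-v_\theta|\le2\ell|y-x|$, and $|v'-u|<r$. By strong concavity, Lipschitz continuity and \eqref{eq:weier} for $v'$,
\begin{align*}
&(1-\theta)H(x,u,q)+\theta H(x,v,q)+\alpha\theta(1-\theta)|v-u|^2\\
&\qquad\le H(x,v_\theta,q)\le H(x,u,q)+c|y-x|,
\end{align*}
where $c$ does not depend on $t,y,v$. Divide by $\theta$ and replace $H(x,v,q)$ by $H(y,v,q)$, at the cost of another multiple of $|y-x|$. This gives \eqref{eq:W} at $(y,v)$, with constant $\alpha/2$ and a constant multiplier $k$. For $\ell|y-x|>\delta/4$ the same inequality holds once $k$ is large enough, since its other terms are bounded. Theorem \ref{thm:bv} applies.
\end{proof}

\section{Optimal control with inequality and conic constraints}

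In this section we specialize $(P)$ to the problem
\begin{eqnarray*}
(P_m)\qquad\min&&\int_{t_0}^{t_1}F(x(t),u(t))\,dt+f(x(t_1)),\\
\text{s.t.}&&\dot x(t)=\phi(x(t),u(t))\quad\text{a.e.},\qquad x(t_0)=x_0,\\
&&g(x(t),u(t))\le0,\qquad\Psi(x(t),u(t))\in\mathcal C\quad\text{a.e.}
\end{eqnarray*}
Here $\mathcal C$ is a closed convex semialgebraic set, for instance a product of second-order cones and cones of positive semidefinite matrices. Put $\Phi=(g,\Psi)$ and $\Omega=\R^l_-\times\mathcal C$. A weak local minimizer is an admissible pair that is optimal among those whose controls lie in some $L^\infty$ neighborhood of its control.

\begin{thm}\label{thm:conic}
Let $\phi,g,\Psi$ be $C^1$ and subanalytic, with $\phi$ and $\Psi$ affine in $u$ and each $g_i$ convex in $u$. Let $f$ be locally Lipschitz. Let $F$ be locally Lipschitz, subanalytic, and strongly convex in $u$ uniformly in $x$. Let $(x_*,u_*)$ be a weak local minimizer of $(P_m)$ with $u_*\in L^\infty$. Suppose that there are $v\in L^\infty$ and $\delta>0$ such that the solution of $\dot y=\phi_xy+\phi_uv$, $y(t_0)=0$, satisfies
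\begin{equation}\label{eq:slater}
\Phi+\Phi_xy+\Phi_uv+\delta\bar B\subset\Omega\qquad\text{a.e.},
\end{equation}
where the data are evaluated along $(x_*,u_*)$. Then, after a change on a null set, $u_*$ has bounded variation.
\end{thm}

\begin{proof}
The function $G$ is the Euclidean norm of a vector whose entries $\max(g_i,0)$ and $\dist(\Psi,\mathcal C)$ are nonnegative and convex in $u$. So (H1)--(H3) hold. The map $u\mapsto\Phi(x_u,u)$ is continuously differentiable from an $L^\infty$ neighborhood of $u_*$ into $L^\infty$. By \eqref{eq:slater}, its linearization at $u_*$ meets the interior of the closed convex set of $\Omega$-valued functions. Robinson's stability theorem \cite{rob76}, \cite[Theorem 2.87]{bs} therefore gives $c>0$ such that every $u$ near $u_*$ is within $c\|G(x_u,u)\|_\infty$ of an admissible control. Since $u\mapsto J(x_u,u)$ is Lipschitz near $u_*$, local optimality implies \eqref{eq:calm}. Apply Theorem \ref{thm:main}.
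\end{proof}

Condition \eqref{eq:slater} asks for one strictly feasible variation of the whole process. Unlike the MFC, it allows $\Phi_u$ to vanish at active times, and it places no restriction on the order of a state constraint.

We finish with three examples concerning Theorems \ref{thm:main} and \ref{thm:wbcq}. The first shows that the control in Theorem \ref{thm:main} need not be continuous, even for polynomial data.

\begin{example}
On $[-1,1]$, minimize $\frac12\int u^2\,dt$ subject to
\[
\dot x_1=1,\qquad\dot x_2=u,\qquad x_2-x_1u\le0,\qquad x(-1)=(-1,1),\qquad x(1)=(1,1).
\]
The control $u_*(t)=\operatorname{sign}t$ is admissible and has cost $1$. For any bounded control, letting $t\to0$ in the constraint gives $x_2(0)\le\|G(x_u,u)\|_\infty$. Since $u^2/2\ge|u|-1/2$,
\[
J(x_u,u)\ge\big(1-x_2(0)\big)+\big(x_2(1)-x_2(0)\big)-1\ge1-|x_2(1)-1|-2\|G(x_u,u)\|_\infty .
\]
Thus $u_*$ gives a calm minimizer, and (H1)--(H3) hold. The WBCQ fails at $t=0$, where $u_*$ jumps.
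\end{example}

The second example shows that (H3) cannot be dropped, even under the MFC.

\begin{example}
Let $\vartheta:[0,1]\to\R$ be any function with $\vartheta(0)=0$ and $|\vartheta(t)-\vartheta(s)|\le|t-s|^{1/2}$. Put $u_*=(\cos\vartheta,\sin\vartheta)$. Minimize $\frac12\int_0^1|u|^2dt$ subject to $\dot x=1$, $x(0)=0$ and
\[
\Phi(x,u):=\max_{0\le s\le1}\big(1-\langle u,u_*(s)\rangle-|x-s|\big)\le0 .
\]
The function $\Phi$ is Lipschitz, and it is convex in $u$. It decreases in $u_1$ at a rate of at least $\cos1$. Hence the MFC holds at every feasible point, and so do the WBCQ and the calmness of $M$. Since $1-\langle u_*(t),u_*(s)\rangle\le|t-s|/2$, we have $\Phi(t,u_*(t))=0$. Moreover,
\[
\tfrac12|u|^2\ge\langle u,u_*(t)\rangle-\tfrac12\ge\tfrac12-\Phi(t,u).
\]
So $u_*$ gives a calm minimizer, and \eqref{eq:weier} holds with $p=0$.

Choose $c_j=c/(\sqrt j\,\log(j+1))$ with $c>0$ so small that $2\sum c_j^2\le1$. Let $\vartheta$ consist of successive tents of height $c_j/2$ and width $2c_j^2$, followed by zero. Then $u_*$ has infinite $q$-variation for every $q<2$. Thus the first assertion of Theorem \ref{thm:main} is sharp. If instead $\vartheta(t)=\sqrt t$, the data are subanalytic and $\dot u_*\notin L^2$. So the control in Theorem \ref{thm:wbcq} need not be Lipschitz, or even of class $W^{1,2}$.
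\end{example}

The last example shows that neither strong convexity nor calmness can be dropped from Theorem \ref{thm:main}.

\begin{example}
Consider Fuller's problem of minimizing $\int_0^{t_1}x_1^2\,dt$ subject to $\dot x_1=x_2$, $\dot x_2=u$, $|u|\le1$ and $x(0)=(1,0)$. For large $t_1$, its unique optimal control switches infinitely often between $1$ and $-1$ \cite{zb}. Condition \eqref{eq:slater} holds with $v=-u_*$, so the minimizer is calm. All the hypotheses of Theorem \ref{thm:main} hold, except that the cost is only convex in $u$.

Now add a state with $\dot x_3=x_1^2$ and $x_3(0)=0$, require $x_3(t_1)$ to equal the optimal value of Fuller's problem, and minimize $\int u^2dt$. Then (H1)--(H3) hold. The only admissible control is Fuller's, and its variation is infinite.
\end{example}

\section{Conclusions}

For locally Lipschitz subanalytic problems that satisfy the convexity hypothesis (H2), we have shown that calmness of the problem forces a bounded optimal control to have bounded variation, with no pointwise qualification of the mixed constraint. If the WBCQ and the calmness of the constraint mapping hold, bounded normal extremal controls with an absolutely continuous costate are absolutely continuous. Both statements rest on Theorem \ref{thm:bv}, which also applies to nonconvex subanalytic constraints, such as complementarity constraints, along processes that satisfy the strong Weierstrass condition. The proof uses the power law (D4), so it does not extend as it stands to o-minimal structures containing the exponential function. We do not know whether Theorem \ref{thm:bv} holds in those structures.

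\end{document}
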